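\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\newtheorem*{lemA}{Lemma A}
\newtheorem*{lemB}{Lemma B}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Seg}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{Hebbian Crosstalk and the Segregation of Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent {\bf Purpose.} R\u{a}dulescu and Adams proved that crosstalk makes an Oja neuron with two unbiased, negatively correlated inputs switch abruptly from segregated to unsegregated weights. We determine when this happens for any number of inputs with any covariance.\\

\noindent {\bf Methods.} Crosstalk is allowed in both the Hebbian and the normalizing term. Finite networks are analyzed exactly, and large networks by random matrix methods.\\

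\noindent {\bf Results.} For isotropic crosstalk we give a necessary and sufficient condition for a bifurcation, prove that there is at most one, and compute its location. A formula with a dimension-free error bound describes the avoided crossing when the condition fails. We characterize the error matrices for which learning always converges. For large networks with randomly oriented covariance and general crosstalk geometry, we prove that the principal component is lost completely at a single explicit error level. This level is finite unless the background input is white and the random walk describing the crosstalk is recurrent.\\

\noindent {\bf Conclusions.} With three or more inputs, a true bifurcation does not require unbiased statistics. In large networks, pairwise correlations suffice to produce an error catastrophe.
\end{abstract}

\section{Introduction}

\subsection{Background}

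A Hebbian update meant for one synapse may partly reach others. In Oja's model of a linear neuron~\cite{Oja}, such crosstalk can be represented by an error matrix $E$. For inputs with covariance $C$, the averaged weights then obey
\begin{equation}\label{old}
\dot w=ECw-(w^TCw)\,w ,
\end{equation}
and the neuron learns a leading eigenvector of $EC$ instead of one of $C$~\cite{RCA}. The diagonal entry $q$ of $E$ is called the quality.

R\u{a}dulescu and Adams~\cite{RA} studied the two-input case
\begin{equation}\label{two}
C=\begin{pmatrix}v+\delta&c\\c&v\end{pmatrix},\qquad
E=\begin{pmatrix}q&1-q\\1-q&q\end{pmatrix},\qquad c<0 .
\end{equation}
Their main result is that for $\delta=0$ the learned direction jumps from $(1,-1)$ to $(1,1)$ as $q$ falls through $q^*=v/(v-c)$, where an ellipse of equilibria appears. For $\delta\ne0$ the jump is replaced by an avoided crossing of eigenvalues. They also proved global convergence in any dimension when $E$ is symmetric and $EC$ has a simple leading eigenvalue. Since their bifurcation needs special inputs, they suggested that linear Hebbian learning usually has no analogue of Eigen's error catastrophe~\cite{Eigen}, unlike nonlinear learning~\cite{CA,Elliott}.

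\subsection{From two inputs to many}

The closest later work is that of R\u{a}dulescu~\cite{R}, on covariances whose off-diagonal entries are all $\pm c$. It classifies the three-input cases, partly numerically, and treats $n$ inputs when all off-diagonal entries are equal and negative. Other patterns are left open there, with the suggestion of a random matrix approach.

Theorem~\ref{main} below settles the bifurcation problem for every $n$ and every $C$, and Theorem~\ref{near} quantifies the avoided crossings. Section~3 drops the assumption that crosstalk is isotropic. Theorem~\ref{large} shows that in large networks the transition needs no tuning of the inputs.

The methods have known sources. Section~2 uses the secular equation of a bordered matrix~\cite{Golub}, and its degenerate case is the ``hard case'' of trust region methods~\cite{MS}. Section~4 rests on the theory of outliers of random matrices. For a fixed pair of spectra, outliers and their eigenvectors were described by Benaych-Georges and Nadakuditi~\cite{BGN} for perturbations of finite rank, and by Belinschi, Bercovici, Capitaine and F\'evrier~\cite{BBCF} for general unitarily invariant models. We claim no novelty for such fixed-parameter limits. The contribution of Section~4 is the phase diagram as the quality varies: the uniqueness, location and order of the transitions.

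\subsection{The general model}

Following a proposal made in~\cite[Section 5.5]{RA}, we give the normalizing term its own error matrix $F$:
\begin{equation}\label{sys}
\dot w=ECw-(w^TCw)\,Fw,\qquad w\in\R^n,\quad n\ge2 .
\end{equation}
A covariance is always symmetric and positive definite. We call $E,F$ \emph{admissible} if $E+E^T$ and $F+F^T$ are positive definite, and we call $N=F^{-1}E$ the \emph{net error matrix}. The following is proved in Appendix~1.

\begin{thm}\label{conv}
Let $E,F$ be admissible. All forward trajectories of \eqref{sys} are bounded.
\begin{enumerate}[i.]
\item Suppose $N$ is symmetric. For any covariance $C$, let $\mu$ be the largest eigenvalue of $NC$ and $\W$ its eigenspace. Every trajectory converges to an equilibrium. The ellipsoid $\mathcal A=\{w\in\W:\ w^TCw=\mu\}$ is asymptotically stable and contains the limit of almost every trajectory.
\item Suppose $N$ is not symmetric. Then there is a nonempty open set of covariances for which almost every trajectory fails to converge.
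\end{enumerate}
\end{thm}

\noindent In particular, symmetric admissible matrices $E,F$ guarantee convergence for all inputs if and only if they commute. A related but different nonsymmetric Oja flow is studied in~\cite{TO}.

We call $\W$ the \emph{learned space}. A \emph{bifurcation} is a parameter value at which the orthogonal projection onto $\W$ is discontinuous. Put $u=(1,\dots,1)^T/\sqrt n$. A weight vector is \emph{segregated} if $u^Tw=0$, which extends the condition $w_1+w_2=0$ of~\cite{RA}.

\section{Analysis of the $n$-dimensional dynamics}

In this section crosstalk is isotropic. Thus $E$ has diagonal entries $q$ and off-diagonal entries $(1-q)/(n-1)$, and $F$ has the same form with quality $q'$, where $q,q'\in(1/n,1]$. Then
\[
N=uu^T+\kappa\,(I-uu^T),\qquad \kappa=\frac{nq-1}{nq'-1}\in(0,\infty).
\]
Theorem~\ref{conv}.i applies. The original rule \eqref{old} is the case $q'=1$, in which $\kappa\le1$.

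\subsection{The bifurcation criterion}

Relative to the splitting $\R^n=\R u\oplus u^\perp$, write
\[
C=\begin{pmatrix}a&h^T\\h&D\end{pmatrix},\qquad a=u^TCu,\quad h=Cu-au .
\]
Let $\beta$ be the largest eigenvalue of $D$, let $\Seg\subseteq u^\perp$ be its eigenspace, and let $\Pi$ be the orthogonal projection onto $\Seg$. So $\Seg$ consists of the segregated directions of greatest variance. With $^+$ denoting the pseudoinverse, define
\[
b=\|\Pi h\|,\qquad p=(\beta-D)^+h,\qquad \kappa^*=\frac{a+h^Tp}{\beta}>0 .
\]
We call $b$ the \emph{effective bias}. For \eqref{two} it equals $|\delta|/2$.

\begin{thm}\label{main}
Let $C$ be any covariance. A bifurcation occurs at some $\kappa\in(0,\infty)$ if and only if $b=0$, and then $\kappa^*$ is the only one. More precisely:
\begin{enumerate}[i.]
\item If $b>0$, or if $b=0$ and $\kappa<\kappa^*$, then $\W$ is the unsegregated line spanned by $u+(z-D)^{-1}h$. Here $z$ is the unique solution in $(\beta,\infty)$ of
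\begin{equation}\label{sec}
\kappa=f(z):=\frac{a+h^T(z-D)^{-1}h}{z},
\end{equation}
and it depends analytically on $\kappa$.
\item If $b=0$ and $\kappa=\kappa^*$, then $\W=\Seg\oplus\R(u+p)$. The attractor is an ellipsoid of equilibria of dimension $\dim\Seg$.
\item If $b=0$ and $\kappa>\kappa^*$, then $\W=\Seg$, and the learned weights are segregated.
\end{enumerate}
\end{thm}

\begin{proof}
Write $w=tu+x$ with $x\perp u$. The equation $NCw=\kappa z\,w$ becomes
\begin{equation}\label{blocks}
(z-D)x=th,\qquad (\kappa z-a)\,t=h^Tx .
\end{equation}
The largest eigenvalue is $\mu=\max_{w\neq0} w^TCw/w^TN^{-1}w$. Testing with a vector in $\Seg$ gives $\mu\ge\kappa\beta$, so only $z\ge\beta$ is relevant.

For $z>\beta$, the system \eqref{blocks} has a nonzero solution exactly when $f(z)=\kappa$, and its solutions are then the multiples of $u+(z-D)^{-1}h$. The numerator of $f$ is positive and nonincreasing on $(\beta,\infty)$. Hence $f'<0$ there, and $f(\infty)=0$. Moreover, $f(\beta+)=\infty$ if $b>0$, and $f(\beta+)=\kappa^*$ if $b=0$. This proves i.

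If $b=0$ and $\kappa\ge\kappa^*$, there is no solution with $z>\beta$, so $\mu=\kappa\beta$. At $z=\beta$, the first equation in \eqref{blocks} says that $x\in tp+\Seg$. The second then reduces to $\beta(\kappa-\kappa^*)t=0$. This proves ii and iii.
\end{proof}

\begin{corol}\label{orig}
The isotropic rule \eqref{old} has a bifurcation in $1/n<q<1$ if and only if every principal eigenvector of $C$ has zero sum. The critical quality is then
\[
q^*=\frac{1+(n-1)\kappa^*}{n}.
\]
\end{corol}

\begin{proof}
At $\kappa=1$ the learned space is the principal eigenspace of $C$. By Theorem~\ref{main}, it is orthogonal to $u$ exactly when $b=0$ and $\kappa^*<1$.
\end{proof}

\noindent {\bf Remark 1.} For \eqref{two} with $\delta=0$ we have $a=v+c$, $h=0$ and $\beta=v-c$. This recovers $q^*=v/(v-c)$ and the ellipse of~\cite{RA}. With normalization crosstalk, the two inputs segregate exactly when
\begin{equation}\label{pos}
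\frac{2q-1}{2q'-1}>\frac{v+c}{v-c},
\end{equation}
whatever the sign of $c$.

\vspace{2mm}
\noindent {\bf Remark 2.} Equal variances are not needed. The matrix
\[
C=\begin{pmatrix}7&-1&-1\\-1&6&1\\-1&1&3\end{pmatrix}
\]
has the simple leading eigenvalue $8$, with zero-sum eigenvector $(-3,2,1)^T$. Here $a=14/3$, $\beta=8$ and $h^Tp=1/3$, so $q^*=3/4$. As a check, $EC$ has eigenvalues $5,5,7/4$ at this quality. This matrix belongs to the ``fully biased'' class for which the numerical survey in~\cite[arXiv version, Section 2]{R} reported no crossings.

\subsection{Weakly biased case}

For $b>0$, we measure the segregation of a learned vector $w$ by the ratio $r(\kappa)=\|\Pi w\|/|u^Tw|$. Let $g$ be the distance from $\beta$ to the rest of the spectrum of $D$, with $g=\infty$ if $D$ has no other eigenvalue.

\begin{thm}\label{near}
Suppose $b>0$, and put
\[
r_0(\kappa)=\xi+\sqrt{\xi^2+\kappa+\|p\|^2},\qquad \xi=\frac{\beta(\kappa-\kappa^*)}{2b}.
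\]
Then for every $n$ and every $\kappa>0$,
\[
r_0(\kappa)-\frac bg\ \le\ r(\kappa)\ \le\ r_0(\kappa).
\]
\end{thm}

\begin{proof}
Let $s=z-\beta>0$, so that $r=b/s$. Write the eigenvalues of $D$ other than $\beta$ as $\beta-d_j$, with $d_j\ge g$. Let $h_j$ be the corresponding coordinates of $h$ in an orthonormal eigenbasis. By \eqref{sec} and the definition of $\kappa^*$,
\[
\kappa(\beta+s)=a+\frac{b^2}{s}+\sum_j\frac{h_j^2}{s+d_j},\qquad
\kappa^*\beta=a+\sum_j\frac{h_j^2}{d_j}.
\]
Subtracting and dividing by $b$ gives
\[
2\xi=r-\frac{\kappa+K}{r},\qquad
K=\sum_j\frac{h_j^2}{d_j(s+d_j)},\qquad
\frac{\|p\|^2}{1+s/g}\le K\le\|p\|^2 .
\]
The function $\psi(x)=x-(\kappa+\|p\|^2)/x$ increases on $(0,\infty)$, and $\psi(r_0)=2\xi$. The two bounds on $K$ give $\psi(r)\le2\xi\le\psi\big(r(1+s/g)\big)$. Hence $r\le r_0\le r(1+s/g)=r+b/g$.
\end{proof}

\subsection{Conclusions: behavior of the isotropic system}

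{\bf Zero effective bias.} \emph{Above the critical value, crosstalk leaves the learned space unchanged. At that value the learned space gains one dimension, and below it a single unsegregated direction remains. Where $\beta$ is simple, $b=0$ is one scalar condition on $C$, whatever the number of inputs.}

\vspace{2mm}
\noindent {\bf Positive effective bias.} \emph{The learned direction varies analytically. Up to an error $b/g$, its segregation follows one explicit curve, whose transition takes place on a scale $|\kappa-\kappa^*|$ proportional to $b$. For two inputs this curve is exact.}

\section{Alternative models: non-isotropic crosstalk}

From now on $F=I$. Let $P$ be a symmetric stochastic matrix with zero diagonal, which specifies where misdirected updates go, and put
\begin{equation}\label{geom}
E=qI+(1-q)P=I-\eps L,\qquad \eps=1-q,\quad L=I-P .
\end{equation}
Then $Lu=0$, and the spectrum of $L$ lies in $[0,2]$. The matrix $E$ is admissible at least for $\eps<1/2$. For every $\eps>0$, a solution of \eqref{old} is a positive multiple of $e^{tEC}w(0)$, and $EC$ is diagonalizable with real spectrum. So the direction of almost every solution still approaches the leading eigenspace of $EC$, which we continue to call $\W$. Only $\eps\le1$ has a biological meaning.

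When the rows of $C$ have equal sums, every connected geometry has a single segregation threshold.

\begin{prop}
Suppose $P$ is irreducible and $Cu=au$ with $a<\lmax(C)$. Put
\[
\eps_0=\max_{0\ne y\perp u}\frac{y^T(I-aC^{-1})y}{y^TLy}>0 .
\]
Then $\W\subseteq u^\perp$ for $\eps<\eps_0$, and $\W=\R u$ for $\eps>\eps_0$.
\end{prop}

\begin{proof}
Both $\R u$ and $u^\perp$ are invariant under $E$ and $C$, and $ECu=au$. The largest eigenvalue of $EC$ on $u^\perp$ is $\max_{y\perp u}y^T(I-\eps L)y/y^TC^{-1}y$. Since $L$ is positive definite on $u^\perp$, this exceeds $a$ for $\eps<\eps_0$ and is less than $a$ for $\eps>\eps_0$.
\end{proof}

There may, however, be further jumps between segregated states. In fact the bound of one bifurcation in Theorem~\ref{main} characterizes isotropy.

\begin{prop}\label{many}
Suppose $P$ is irreducible and has $k$ distinct eigenvalues. Then some covariance produces at least $k-1$ bifurcations in $0<\eps<1/2$. Unless the crosstalk is isotropic, $k\ge3$.
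\end{prop}

\begin{proof}
Take $C=I+t\sqrt L$ and $\eps=t\theta$. On the eigenspace of $L$ with eigenvalue $\ell$, the matrix $EC$ acts as $1+t(\sqrt\ell-\theta\ell)+O(t^2)$. By strict concavity of the square root, each $\ell$ is the unique maximizer of $\sqrt\ell-\theta\ell$ over the spectrum for some $\theta>0$. So for small $t>0$, each of the $k$ eigenspaces equals $\W$ on some open subinterval of $(0,1/2)$. As $\W$ is always a sum of these eigenspaces, it jumps at least $k-1$ times. If $k=2$, irreducibility makes $L$ a multiple of $I-uu^T$.
\end{proof}

\section{Random inputs. An error catastrophe in large networks}

For fixed $n$, the condition $b=0$ has measure zero. We now let $n\to\infty$ in \eqref{geom} and orient the inputs at random. We assume:
\begin{enumerate}[(H1)]
\item The empirical spectral distribution of $L$ converges weakly to a law $\nu$ with $\nu(\{0\})=0$.
\item $C=O\Lambda O^T$, where $O$ is Haar distributed on the orthogonal group and $\Lambda$ is deterministic and diagonal. One eigenvalue equals $1$ and the others lie in $[\eta,1-\eta]$, for a fixed $\eta>0$. Their empirical distribution converges weakly to a law $\pi$.
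\end{enumerate}
Let $v_1$ be the unit principal eigenvector of $C$, and let $w$ be any measurable choice of a nonzero learned vector. We follow the quantities
\[
\Omega_n=\frac{(v_1^TCw)^2}{w^TCw},\qquad S_n=\frac{|u^Tw|}{\|w\|}.
\]
The first is the squared correlation between the output of the neuron and the first principal component. The second measures desegregation.

For $j=1,2$ and $\sigma>0$, define
\[
T_j=\int\Big(\frac{\lambda}{1-\lambda}\Big)^jd\pi(\lambda),\quad
\chi_C=\frac{T_1^2}{T_2},\qquad
m_j(\sigma)=\int\frac{d\nu(\ell)}{(\sigma+\ell)^j},\quad
\chi(\sigma)=\frac{m_1(\sigma)^2}{m_2(\sigma)} .
\]
Values at $\sigma=0$ are understood as limits. We have $0<\chi_C\le1$, and $\chi_C=1$ exactly when $\pi$ is a point mass, in which case we call the background \emph{white}. Since
\[
m_1(\sigma)=\sum_{j\ge0}(1+\sigma)^{-j-1}\lim_n \tfrac1n\operatorname{tr}P^j ,
\]
$m_1(0)$ is the mean number of visits that the walk $P$ makes to its starting point, in the limit of large $n$. We call the crosstalk \emph{recurrent} if $m_1(0)=\infty$.

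The function $\chi$ is either identically $1$ or strictly increasing to $1$ (Appendix~2). Set
\[
\sigma^*=\inf\{\sigma>0:\ \chi(\sigma)+\chi_C>1\},\qquad
\eps(\sigma)=\frac{m_1(\sigma)}{1+T_1-\sigma m_1(\sigma)},\qquad
\eps^*=\eps(\sigma^*).
\]
The derivative of $1/\eps(\sigma)$ is $(1+T_1)/\chi(\sigma)-1\ge T_1$. Hence $\eps(\sigma)$ is a decreasing bijection from $(\sigma^*,\infty)$ onto $(0,\eps^*)$.

\begin{thm}\label{large}
Assume (H1) and (H2). All limits are in probability, at fixed $\eps$.
\begin{enumerate}[i.]
\item If $\eps>\eps^*$, then $\Omega_n\to0$. If $\eps=\eps(\sigma)<\eps^*$, then $S_n\to0$ and
\[
\Omega_n\to\frac{T_1\,\big(\chi(\sigma)+\chi_C-1\big)}{\chi_C\,\big(T_1+1-\chi(\sigma)\big)}>0 .
\]
This limit is nonincreasing in $\eps$.
\item We have $\eps^*=\infty$ if and only if the background is white and the crosstalk is recurrent. In all other cases, the limit of $\Omega_n$ jumps at $\eps^*$ if $\chi(0)+\chi_C>1$, and otherwise falls continuously to zero.
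\item Suppose also that the second smallest eigenvalue of $L$ is bounded away from zero. Then there is $\eps^{**}\in[\eps^*,\infty)$ such that $S_n\to0$ for $\eps<\eps^{**}$, while for each $\eps>\eps^{**}$ the quantity $S_n$ exceeds a positive constant with probability tending to one. The two thresholds coincide if and only if $\chi(0)+\chi_C\ge1$.
\end{enumerate}
\end{thm}

\noindent The proof is in Appendices 2 and 3. Here are the thresholds for the two geometries introduced in~\cite{RCA}.

\vspace{2mm}
\noindent {\bf Isotropic crosstalk.} Here $\nu$ is the point mass at $1$, so $\chi\equiv1$. The limit of $\Omega_n$ drops from $1$ to $0$, and the weights desegregate, at
\[
1-q^*=\Big(\int\frac{d\pi(\lambda)}{1-\lambda}\Big)^{-1}.
\]
For a white background this says that $q^*$ is the ratio of the background variance to the leading variance. This has the form of Eigen's threshold, with variance in the role of fitness.

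\vspace{2mm}
\noindent {\bf Nearest neighbors on a ring.} Here $m_1(\sigma)=1/\sqrt{\sigma(\sigma+2)}$ and $\chi(\sigma)=\sqrt{\sigma(\sigma+2)}/(\sigma+1)$. For a nonwhite background the transition is continuous, and
\[
\frac1{\eps^*}=1+\frac{(1+T_1)(1-\chi_C)-1}{\sqrt{1-(1-\chi_C)^2}} .
\]
For example, let $\pi$ give equal mass to $0.9$ and $0.99$. Then $\eps^*\approx0.041$ on the ring, and $\eps^*=1/55$ for isotropic crosstalk.

\section{Discussion}

\subsection{Bias and network size}

With two inputs, absence of bias and the condition $b=0$ are the same thing. Theorem~\ref{main} shows that only the latter matters in general. It also confirms the view of~\cite{RA} that exact bifurcations are exceptional at any fixed size. Error thresholds in genetics, however, are themselves large-size limits, and in that limit Theorem~\ref{large} gives the opposite conclusion.

A finite threshold need not lie in the biological range. But $\eps^*\le m_1(\sigma^*)/T_1$, and $\sigma^*$ depends on the inputs only through $\chi_C$. So for a given geometry and a given $\chi_C$, a finite threshold tends to zero as the background variances approach the leading one.

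\subsection{Errors in normalization}

For isotropic errors, the learned direction depends only on the ratio $\kappa$, and the two kinds of crosstalk cancel when $q=q'$, as anticipated in~\cite{RA}. By \eqref{pos}, a sufficiently inspecific normalization segregates even positively correlated inputs. This removes the assumption $c<0$, which the authors of~\cite{RA} regarded as biologically doubtful. As $q'\to1/n$, every weight receives the same decrement, so the mechanism is akin to subtractive normalization~\cite{MM}.

\section{Conclusion}

Under isotropic crosstalk, the effective bias decides whether a bifurcation occurs and sets the width of the transition when it does not. In large networks with random inputs, the repeated jumps allowed by Proposition~\ref{many} give way to a single threshold for learning the principal component. All these results concern the averaged dynamics. Finite learning rates, and the behavior of large networks exactly at the thresholds, are not treated here.

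\section*{Appendix 1. Proof of the convergence criterion}

For some $c>0$ we have $\frac12\frac{d}{dt}\|w\|^2\le\|EC\|\,\|w\|^2-c\|w\|^4$, so trajectories are bounded. Every real eigenvalue of $N$ is positive, because $Ex=\lambda Fx$ gives $\lambda=x^TEx/x^TFx$. Call an equilibrium \emph{linearly unstable} if its Jacobian has an eigenvalue with positive real part. We use two standard facts.

\vspace{2mm}
\noindent {\bf (a)} \emph{If $Z$ is symmetric and has a positive eigenvalue, then $EZ$ has an eigenvalue with positive real part.} Let $\zeta$ be the least positive eigenvalue of $Z$. Along $\dot x=EZx$ we have, for some $c>0$,
\[
\tfrac{d}{dt}\,x^TZx=2(Zx)^TE(Zx)\ge c\|Zx\|^2\ge c\,\zeta\,x^TZx .
\]
So a solution starting with $x^TZx>0$ grows exponentially.

\vspace{2mm}
\noindent {\bf (b)} \emph{The initial conditions converging to linearly unstable equilibria form a null set.} By the center-stable manifold theorem~\cite[Theorem III.7]{Shub}, each such equilibrium has an open neighborhood in which the points whose forward orbits never leave it lie on a submanifold of positive codimension. Countably many of these neighborhoods cover the linearly unstable equilibria. The initial conditions in question therefore lie in the preimages of countably many null sets under the integer-time maps of the flow, and these maps are local diffeomorphisms.

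\vspace{2mm}
Put $M=N^{-1}=E^{-1}F$. The Jacobian at the origin is $EC$, so the origin is linearly unstable by (a). A nonzero equilibrium satisfies $Cw=sMw$ with $s=w^TCw>0$. Thus $s$ is an eigenvalue of $NC$, and the Jacobian is
\begin{equation}\label{jac}
J=EC-sF-2Fw(Cw)^T=E\Big[\,C-\frac2s\,(Cw)(Cw)^T-sM\,\Big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{conv}.i]
Now $M$ is symmetric and positive definite. Let $V(w)=(w^TCw)\,e^{-w^TMw}$. For $M=I$, its logarithm is essentially the information criterion of Miao and Hua~\cite{MH}. The system \eqref{sys} can be written as
\[
\dot w=\tfrac12\,e^{w^TMw}\,E\,\nabla V .
\]
Hence $\dot V\ge c\,\|\nabla V\|\,\|\dot w\|$ for some $c>0$, and $\dot V=0$ only if $\dot w=0$. For real analytic $V$, a bounded trajectory with these two properties converges to a point~\cite[Theorem 2.2]{AMA}. That point is an equilibrium.

On the ray through $w$, the maximum of $V$ is $e^{-1}\,w^TCw/w^TMw$, and it is attained at the point with $w^TMw=1$. So $\mathcal A$ is the set of global maximizers of $V$. The function $V$ tends to zero at infinity and has finitely many critical values. Its superlevel sets near the maximum are therefore forward invariant neighborhoods that shrink to $\mathcal A$ and contain no other equilibria. Thus $\mathcal A$ is asymptotically stable.

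At a nonzero equilibrium outside $\mathcal A$ we have $s<\mu$. Take $0\ne x\in\W$. From $\mu\,x^TMw=x^TCw=s\,x^TMw$ we get $x^TCw=0$. The quadratic form of the bracket in \eqref{jac} therefore takes the value $(\mu-s)\,x^TMx>0$ at $x$. Facts (a) and (b) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}.ii]
The real matrix $N$ has an invariant plane. If the columns of the $n\times2$ matrix $X$ form an orthonormal basis of it, then $\det(X^TNX)$ is the product of two positive eigenvalues or of a conjugate pair, so it is positive. Since $N\ne N^T$, the skew part of $X^TNX$ is a nonzero polynomial in $X$. After a small perturbation of $X$, the matrix $X^TNX$ thus has positive determinant and is not symmetric.

Take the polar decomposition $X^TNX=UH$, with $H$ symmetric positive definite. Then $U$ is a rotation different from $\pm I$, so its eigenvalues are not real. The matrix $C_0=XH^{-1}X^T$ is positive semidefinite of rank two. The nonzero eigenvalues of $NC_0$ are those of $X^TNXH^{-1}=U$, so none of them is real.

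We claim that for all covariances close enough to $C_0$, every equilibrium is linearly unstable. By (b), this suffices. If the claim fails, there are covariances $C_k\to C_0$ with nonzero equilibria $w_k$ that are not linearly unstable. The numbers $s_k=w_k^TC_kw_k$ are real eigenvalues of $NC_k$, so $s_k\to0$. The vectors $C_kw_k/\sqrt{s_k}$ have squared norm at most $\|C_k\|$, so along a subsequence they converge to some $\xi$. By \eqref{jac}, the Jacobians converge to $E(C_0-2\xi\xi^T)$.

The range of $C_0$ is a plane, so it contains a nonzero vector orthogonal to $\xi$. Hence $C_0-2\xi\xi^T$ has a positive eigenvalue. By (a) and continuity of the spectrum, $w_k$ is linearly unstable for large $k$ in the subsequence, a contradiction.
\end{proof}

\section*{Appendix 2. The top of the spectrum of a random sum}

We need a real version of results of the type in~\cite{BBCF}, without assumptions on where the other eigenvalues lie, so we include a proof. It combines the resolvent method of~\cite{PV} with spherical integrals, whose use for the largest eigenvalue of a sum comes from~\cite{GM2}. Related formulas for spectral edges appear in~\cite{Lehner}.

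Call a sequence $A=(A_n)$ of real symmetric $n\times n$ matrices \emph{convergent} if the norms are bounded, the empirical spectral distributions converge weakly to some law $\alpha$, and $\lmax(A_n)\to\lambda_A$. For $z>\lambda_A$, let $g_j(z)=\int(z-x)^{-j}d\alpha(x)$ and $G_A=g_1$. The function $1/G_A$ maps $(\lambda_A,\infty)$ increasingly onto an interval $(s_A,\infty)$ with $s_A\ge0$. Let $W_A$ be its inverse, extended by the constant $\lambda_A$ on $(0,s_A]$.

On $(s_A,\infty)$ the function $W_A$ is analytic, and $W_A'=g_1^2/g_2$, evaluated at $z=W_A$. By the Cauchy--Schwarz inequality,
\[
\frac{d}{dz}\log\frac{g_1^2}{g_2}=2\Big(\frac{g_3}{g_2}-\frac{g_2}{g_1}\Big)\ge0 ,
\]
with equality only if $\alpha$ is a point mass. So on $(s_A,\infty)$ the derivative $W_A'$ is identically $1$ or increases strictly to $1$. In particular, $W_A$ is convex on $(0,\infty)$, with slopes in $[0,1]$.

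We use two published results.

\vspace{2mm}
\noindent {\bf Concentration}~\cite[Theorem 4.4.27]{AGZ}. \emph{A function on $SO(n)$ that is $K$-Lipschitz for the Hilbert--Schmidt norm differs from its Haar mean by more than $t$ with probability at most $2e^{-cnt^2/K^2}$, for $n\ge3$ and a universal $c>0$.} This applies to functions of $OBO^T$ with $O$ Haar orthogonal. Indeed, $B$ commutes with a reflection, so restricting $O$ to $SO(n)$ does not change the law of $OBO^T$.

\vspace{2mm}
\noindent {\bf Spherical integrals}~\cite[Theorem 1.6 of the arXiv version]{GM}. \emph{Let $A$ be convergent, and suppose its smallest eigenvalue also converges. Let $I_n(A,\theta)$ be the average of $\exp(n\theta\,\xi^TA_n\xi/2)$ over unit vectors $\xi$. Then for all $\theta>0$,}
\begin{equation}\label{sph}
\frac2n\log I_n(A,\theta)\to\int_0^\theta\Big(W_A(1/t)-\frac1t\Big)dt .
\end{equation}
In our notation, the limit given in~\cite{GM} is $\theta W-1-\int\log\big(\theta(W-x)\big)d\alpha(x)$ with $W=W_A(1/\theta)$. This tends to $0$ as $\theta\to0$ and has derivative $W-1/\theta$, which gives \eqref{sph}.

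\begin{lemA}
Let $A,B$ be deterministic convergent sequences, let $O$ be Haar orthogonal, and put $Y=OBO^T$ and $X=A+Y$. Then, in probability,
\[
\lmax(X)\to\inf_{s>0}\varphi(s),\qquad \varphi(s)=W_A(s)+W_B(s)-s .
\]
\end{lemA}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which this holds. Write $\tau=\frac1n\operatorname{tr}$. The extreme eigenvalues of $X$ and the numbers $\tau(X^j)$ and $\tau(YX^j)$ are Lipschitz in $O$, uniformly in $n$. By concentration, the Borel--Cantelli lemma and a diagonal argument, we may assume that they all converge almost surely to constants. Then $X$ is almost surely convergent, with deterministic $\lambda_X$, $G_X$, $s_X$ and $W_X$. We may also assume that the smallest eigenvalues of $A$ and $B$ converge.

Let $x,x'$ be deterministic top unit eigenvectors of $A,B$. We may further assume that the expected spectral measures of $X$ at $x$ and at $Ox'$ converge weakly. Their limits are supported in $(-\infty,\lambda_X]$, so the Cauchy transforms $H_A,H_B$ of these limits are analytic on $(\lambda_X,\infty)$.

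\emph{Step 1: $\varphi=W_X$ on $(s_X,\infty)$.} Fix $z>\sup_n\|A\|+\sup_n\|B\|+1$ and let $R=(z-X)^{-1}$, a positive definite matrix of norm at most $1$. The law of $Y$ is invariant under conjugation by $e^{tZ}$, where $Z=e_ie_j^T-e_je_i^T$. Differentiating at $t=0$ gives $\EE[R(ZY-YZ)R]=0$. Taking the $(i,k)$ entry and summing over $i$, we obtain
\[
\EE\big[\tau(R)\,YR-\tau(YR)\,R\big]=\tfrac1n\,\EE\big[RYR-YR^2\big].
\]
Here $\tau(R)\to G_X(z)$, and $\tau(YR)$ tends to a constant $\gamma$ with $|\gamma|\le G_X(z)\sup_n\|B\|$. Put $\omega_A=z-\gamma/G_X(z)$, which exceeds $\sup_n\|A\|+1$. Since $YR=(z-A)R-I$, we get $\|(\omega_A-A)\,\EE R-I\|\to0$, and so $\|\EE R-(\omega_A-A)^{-1}\|\to0$. Therefore
\[
G_X(z)=G_A(\omega_A),\qquad H_A(z)=\frac1{\omega_A-\lambda_A}.
\]
The same argument applied to $O^TXO$ gives the corresponding identities for $B$, with $\omega_B=z-\lim\tau(AR)/G_X(z)$. From $\tau(AR)+\tau(YR)=z\tau(R)-1$ we get $\omega_A+\omega_B=z+1/G_X(z)$. In terms of $s=1/G_X(z)$, we have shown that for all large $s$,
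\[
W_X(s)=\varphi(s),\qquad
H_A(W_X(s))\,(W_A(s)-\lambda_A)=1=H_B(W_X(s))\,(W_B(s)-\lambda_B).
\]
By analyticity these identities hold for all $s>s_0=\max(s_X,s_A,s_B)$. Suppose $s_0>s_X$. As $s\downarrow s_0$, the factors $H_A(W_X(s))$ and $H_B(W_X(s))$ stay bounded, while one of the other two factors tends to zero. This is impossible, so $s_0=s_X$.

\emph{Step 2: the infimum equals $\lambda_X$.} By Step 1, the infimum of $\varphi$ over $(s_X,\infty)$ is $\lambda_X$. If $s_X=0$ we are done. Otherwise $\varphi(s_X)=\lambda_X$. Fubini's theorem gives $\EE\,I_n(X,\theta)=I_n(A,\theta)I_n(B,\theta)$. By Markov's inequality, the limit \eqref{sph} for $X$ is at most the sum of the limits for $A$ and $B$. In view of Step 1, this says that
\[
\int_{1/s_X}^{\theta}\big(\varphi(1/t)-\lambda_X\big)\,dt\ge0\qquad\text{for all }\theta>1/s_X .
\]
If $\varphi(s_1)<\lambda_X$ for some $s_1<s_X$, then $\varphi<\lambda_X$ on $[s_1,s_X)$ by convexity. Taking $\theta=1/s_1$ gives a contradiction.
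\end{proof}

We now vary the relative size of the two summands. Suppose the top eigenvalue of $A$ is simple and separated from the others by a fixed gap. Then $s_A>0$ and $\chi_A:=W_A'(s_A+)\in(0,1]$. Define
\[
t^*=\inf\{t>s_B:\ W_B'(t)+\chi_A>1\}<\infty,\qquad \rho^*=s_A/t^*\in(0,\infty].
\]

\begin{lemB}
Let $x,x'$ be deterministic top unit eigenvectors of $A,B$. Fix $\rho>0$ and put $X=A+\rho Y$. Let $y$ be random unit vectors with $\lmax(X)-y^TXy\to0$ in probability. The following limits hold in probability.
\begin{enumerate}[i.]
\item If $\rho>\rho^*$, then $x^Ty\to0$.
\item If $\rho<\rho^*$, put $t=s_A/\rho$ and $k=1-W_B'(t)$. Then $(Ox')^Ty\to0$, and
\[
\lmax(X)\to\lambda_A+\rho W_B(t)-s_A,\quad
(x^Ty)^2\to1-\frac{k}{\chi_A}>0,\quad
y^TAy\to\lambda_A-ks_A .
\]
\end{enumerate}
\end{lemB}

\begin{proof}
For symmetric $Z$ and real $\delta$, we have
\[
\lmax(X+\delta Z)\ge\lmax(X)+\delta\,y^TZy-o(1).
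\]
Let $\Phi(\delta)$ be the limit of the left side, which Lemma A supplies in each case below. If $\Phi$ is differentiable at $0$, then using both signs of $\delta$ gives $y^TZy\to\Phi'(0)$. If $Z$ is positive semidefinite and $\Phi(\delta)=\Phi(0)$ for some $\delta>0$, then $y^TZy\to0$.

The value $\Phi(0)$ is the infimum of the convex function
\[
\varphi(s)=W_A(s)+\rho W_B(s/\rho)-s ,
\]
which is nonincreasing on $(0,s_A]$. In both parts we write $t=s_A/\rho$.

i. Here $t<t^*$. If $t<s_B$, the middle term of $\varphi$ is constant near $s_A$, so $\varphi$ is nonincreasing there. If $s_B\le t<t^*$, then $W_B'$ is not identically $1$ on $(s_B,\infty)$, so it is strictly increasing there, and $\varphi'(s_A+)=\chi_A+W_B'(t+)-1<0$. In both cases $\varphi$ is nonincreasing on $(0,s']$ for some $s'>s_A$.

Adding $\delta xx^T$ to $A$, with $\delta>0$, replaces $W_A$ by $\max(W_A,\lambda_A+\delta)$. For $\delta=W_A(s')-\lambda_A$, this leaves $\varphi$ unchanged on $[s',\infty)$ and can only raise it elsewhere. The infimum is unchanged, so $x^Ty\to0$.

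ii. Here $t>s_B$ and $\varphi'(s_A+)=\chi_A-k>0$, so $\varphi$ is minimized at $s_A$. Add $\delta xx^T$ to $A$, with $|\delta|$ small. Because of the gap, $\lambda_A$ becomes $\lambda_A+\delta$, and $s_A$ becomes
\[
s(\delta)=\Big(\int\frac{d\alpha(\lambda)}{\lambda_A+\delta-\lambda}\Big)^{-1},
\]
which is analytic near $0$ with $s'(0)=1/\chi_A$. The two strict inequalities above persist under small changes of $\delta$ and $\rho$. So the limiting top eigenvalue is locally
\[
\lambda_A+\delta+\rho\,W_B\big(s(\delta)/\rho\big)-s(\delta).
\]
Differentiating in $\delta$ gives $(x^Ty)^2\to1-k/\chi_A$. Differentiating in $\rho$ gives $y^TYy\to W_B(t)-tW_B'(t)$, and hence the stated limit of $y^TAy=y^TXy-\rho\,y^TYy$.

Finally, add $\delta x'x'^T$ to $B$, with $\delta=W_B(t)-\lambda_B>0$. This can only raise $\varphi$, and it does not change $\varphi(s_A)$. The infimum is unchanged, so $(Ox')^Ty\to0$.
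\end{proof}

\section*{Appendix 3. Proof of the error catastrophe theorem}

\noindent {\bf Reduction to a sum.} Let $\mu$ be the leading eigenvalue of $EC$, and put $y=Cw/\|Cw\|$. Then $Ey=\mu C^{-1}y$, and $\mu=\max_{\xi\ne0}\xi^TE\xi/\xi^TC^{-1}\xi$. Since $E\preceq I\preceq C^{-1}$, we have $\mu\le1$, and testing with $\xi=u$ gives $\mu\ge\eta$. Using $u^TC^{-1}y=u^Ty/\mu$ and $1\le\|C^{-1}y\|\le1/\eta$, we find
\begin{equation}\label{transfer}
\Omega_n=\frac{(v_1^Ty)^2}{y^TC^{-1}y}\le(v_1^Ty)^2,\qquad
\eta\,|u^Ty|\le S_n\le\frac{|u^Ty|}{\eta}.
\end{equation}
The matrix $\mu C^{-1}+\eps L-I$ is positive semidefinite and annihilates $y$. Let $e_n(\rho)$ be the smallest eigenvalue of $C^{-1}+\rho L$, and put $\rho_n=\eps/\mu$. Then $y$ is a lowest eigenvector of $C^{-1}+\rho_nL$, and $\rho_n/e_n(\rho_n)=\eps$.

Apply Lemma A, after conjugating by $O^T$, to $A=-\Lambda^{-1}$ and $\rho B$, where $B=-L$. It shows that $e_n(\rho)$ converges in probability to a deterministic function $e(\rho)$. This function is Lipschitz, with values in $[1,1/\eta]$. Since $C^{-1}\succeq I$,
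\[
\frac{e_n(\rho)}{\rho}-\frac{e_n(\rho')}{\rho'}\ge\frac1\rho-\frac1{\rho'}\qquad\text{for }\rho<\rho',
\]
and the same holds for $e$. So $\rho\mapsto\rho/e(\rho)$ is an increasing homeomorphism of $(0,\infty)$. By monotonicity, $\rho_n$ converges in probability to the solution $\rho$ of $\rho/e(\rho)=\eps$. As $\|L\|\le2$, the vectors $y$ satisfy the hypothesis of Lemma B for the matrix $-(C^{-1}+\rho L)$.

\begin{proof}[Proof of Theorem~\ref{large}]
i. For these $A$ and $B$ we have $\lambda_A=-1$, $s_A=1/T_1$ and $\chi_A=\chi_C$. Also $\lambda_B=0$ and $G_B=m_1$, so that $W_B(t)=\sigma$ and $W_B'(t)=\chi(\sigma)$ at $t=1/m_1(\sigma)$. Thus $\rho^*=m_1(\sigma^*)/T_1$, and the values $\rho<\rho^*$ are exactly $\rho=m_1(\sigma)/T_1$ with $\sigma>\sigma^*$. For these, Lemma B.ii gives $u^Ty\to0$ and
\[
e(\rho)=1+\frac1{T_1}-\rho\sigma,\qquad
(v_1^Ty)^2\to1-\frac{1-\chi(\sigma)}{\chi_C},\qquad
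y^TC^{-1}y\to1+\frac{1-\chi(\sigma)}{T_1}.
\]
The first formula gives $\rho/e(\rho)=\eps(\sigma)$, so $\rho^*$ corresponds to $\eps^*$. The others, together with \eqref{transfer}, give the stated limits. The limit of $\Omega_n$ increases with $\chi(\sigma)$, so it is nonincreasing in $\eps$. For $\eps>\eps^*$ we have $\rho>\rho^*$, and Lemma B.i gives $\Omega_n\to0$.

ii. Since $\chi$ is identically $1$ or strictly increasing,
\begin{equation}\label{zero}
\sigma^*=0\iff\chi(0)+\chi_C\ge1 .
\end{equation}
We have $\eps^*=\infty$ exactly when $\sigma^*=0$ and $m_1(0)=\infty$. For any $d>0$, the Cauchy--Schwarz inequality gives $m_1\le\sqrt{\nu([0,d])\,m_2}+1/d$. If $m_1(0)=\infty$, then $m_2(0)=\infty$, and so $\chi(0)\le\nu([0,d])$ for every $d$. By (H1), this forces $\chi(0)=0$. In that case \eqref{zero} holds exactly when $\chi_C=1$, which proves the first claim.

As $\eps\uparrow\eps^*$, the limit of $\Omega_n$ tends to a positive multiple of $\chi(\sigma^*)+\chi_C-1$. This quantity vanishes if $\sigma^*>0$. By \eqref{zero}, it is positive exactly when $\chi(0)+\chi_C>1$.

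iii. Now $B=-L$ also has an isolated simple top eigenvalue, with eigenvector $u$. Apply Lemma B to $-L-\rho^{-1}C^{-1}$, with the roles of $A$ and $B$ exchanged. Put
\[
t'=\inf\{t>1/T_1:\ W_A'(t)+\chi(0)>1\}<\infty,\qquad \rho^{**}=m_1(0)\,t' .
\]
Then $(u^Ty)^2$ tends to zero for $\rho<\rho^{**}$, and to a positive constant for $\rho>\rho^{**}$. By \eqref{transfer}, the claims about $S_n$ hold with $\eps^{**}=\rho^{**}/e(\rho^{**})$.

Finally, $\rho^{**}\ge m_1(0)/T_1\ge\rho^*$. The second inequality is an equality exactly when $\sigma^*=0$, and the first exactly when $t'=1/T_1$. By \eqref{zero} and its analogue for $W_A'$, each of these conditions is equivalent to $\chi(0)+\chi_C\ge1$.
\end{proof}

\end{document}
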